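\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}

\title{The Limits of Price Discrimination\\ When Only the Seller Knows the Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An intermediary observes a consumer's value and decides what a monopolist learns about it. The seller knows the distribution of values. The intermediary knows only the set of possible values and has neither transfers nor price controls. I determine how much of the consumer optimum of \citet{BBM} one policy can guarantee. The results are asymptotic in $\Lambda$, the largest possible ratio of efficient surplus to uniform-price profit. Over all markets in which that ratio is at least a fixed $\lambda>1$, the best disclosure rule guarantees a share of order $1/\ln\ln\Lambda$, and the best menu of rules guarantees $(1+o(1))/\log^*\Lambda$. If instead $\lambda$ lies well between the $j$th and the $(j-1)$th iterated logarithm of $\Lambda$, the shares $\alpha$ and $\beta$ of the surplus above uniform-price profit that a menu can guarantee to consumers and to the seller converge to the triangle $j\alpha+\beta\le1$. The known-market triangle is the case $j=1$.
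\end{abstract}

\section{Introduction}

Rules about consumer data are written once and applied to many products. The platform or regulator that writes them does not know the demand for each product, while the seller of that product often does. Whether disclosure can be made to work for consumers therefore depends on what one policy can deliver against a better informed seller.

When the market is known, \citet{BBM}, henceforth BBM, show that disclosure can give consumers the whole difference $\Delta=w^*-\pi^*$ between efficient surplus and uniform-price profit. \citet{Tekdir} raises the problem of a policy maker who knows only the possible values, and computes the union of BBM's surplus triangles over all markets. That union records what can happen when the market and the segmentation are chosen together. It leaves open what can be secured when the policy is chosen first. This paper answers that question for rich sets of values.

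A policy is either one disclosure \emph{rule} or a \emph{menu} of rules from which the seller picks. The set of values matters only through
\[
\Lambda=\max_x\,\frac{w^*(x)}{\pi^*(x)},
\]
which can be read off the bottom edge of Tekdir's polygon. I evaluate a policy on all markets with $w^*/\pi^*\ge\lambda$. For $\lambda$ near one, this omits only markets in which $\Delta$ is a negligible part of total surplus. For every fixed $\lambda>1$, as $\Lambda\to\infty$, the largest share of $\Delta$ that can be guaranteed to consumers is as follows.
\begin{center}
\begin{tabular}{lll}
No disclosure, or full disclosure & $0$ & \\
The best rule & $\Theta(1/\ln\ln\Lambda)$ & (Theorem~\ref{thm:rule})\\
The best menu & $(1+o(1))/\log^*\Lambda$ & (Theorem~\ref{thm:menu})
\end{tabular}
\end{center}
Here $\log^*\Lambda$ is the number of logarithms needed to bring $\Lambda$ down to at most one. No scheme for questioning the seller secures a share that is independent of the range of values, but the loss grows extremely slowly.

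Behind the iterated logarithm is an exact counterpart of BBM's triangle (Theorem~\ref{thm:triangle}). Let $\alpha$ and $\beta$ be the shares of $\Delta$ guaranteed to consumers and to the seller. With a known market the constraint is $\alpha+\beta\le1$. If $\lambda$ is much larger than $\ln\Lambda$, menus do just as well in the limit. If $\lambda$ is well between $\ln\ln\Lambda$ and $\ln\Lambda$, the limiting constraint is $2\alpha+\beta\le1$. One logarithm further down it is $3\alpha+\beta\le1$, and so on.

The results on menus rest on two lemmas. The first builds a menu that pays the seller in information for describing her market, and uses her description to hide consumers behind low recommended prices (Lemma~\ref{lem:menu}). It works at once for surplus spread over anything from about $\ln n$ to $n$ price levels. The second shows that no menu does better. If consumers are guaranteed a share $\alpha$, then a seller whose surplus is spread over a suitable set of about $\ln n$ levels can imitate sellers with more levels, and her share exceeds that of a seller with $n$ levels by nearly $\alpha$ (Lemma~\ref{lem:rent}). These rents add up, once for each logarithm.

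\subsection{Related Literature}

The benchmark is BBM's, and the question and the parameter $\Lambda$ come from \citet{Tekdir}. Several papers let the seller have private information. In \citet{Arieli} and \citet{Deng} it is her cost, and the designer knows the distribution of values. The closest model is that of \citet{IchihashiSmolin}, in which a seller with a private signal about a binary value chooses from a menu of signals. They show that her incentives can shrink the attainable welfare set. Here her private information is the entire demand curve, and performance is measured in the worst case. \citet{Cummings} let the intermediary learn demand from samples or purchases, which the intermediary here does not have. For persuasion of a privately informed receiver, \citet{Kolotilin} give conditions under which menus are no better than one experiment, and \citet{CandoganStrack} show that with more actions they can be better. I am not aware of earlier tight guarantees for consumer surplus when the designer does not know the distribution of values.

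Some ingredients are borrowed. The menu combines the logarithmic scoring rule \citep{Good} with a truth-or-noise signal \citep{LewisSappington}. The single rule uses a race among random scores, in the spirit of \citet{LiElGamal}. The upper bounds use increment arguments of a kind familiar in combinatorics since \citet{Roth}.

\section{Model}\label{sec:model}

A seller with no production cost faces consumers with unit demand and values in $V=\{v_1<\dots<v_K\}$, where $v_1>0$. A market is a distribution $x$ on $V$. Prices lie in $V$, and a consumer buys if the price is at most his value. Write $w^*(x)$ for the mean value, $\pi^*(x)$ for the largest profit from a single price, and $\Delta(x)=w^*(x)-\pi^*(x)$. By Theorem~1 of BBM, segmentations of a known market produce exactly the pairs of consumer surplus $u$ and profit $\pi$ with $u\ge0$, $\pi\ge\pi^*$ and $u+\pi\le w^*$. By Lemma~2 of \citet{Tekdir}, with $v_0=0$,
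\[
\Lambda=\max_x\frac{w^*(x)}{\pi^*(x)}=\sum_{k=1}^K\Big(1-\frac{v_{k-1}}{v_k}\Big).
\]
For $1<\lambda\le\Lambda$ let $X_\lambda=\{x:w^*(x)\ge\lambda\pi^*(x)\}$.

A \emph{rule} has finitely many signals and sends signal $s$ with probability $\ell_s(v)$ when the consumer's value is $v$. A \emph{menu} is a nonempty compact set of rules with common signals. The intermediary commits to a menu knowing $V$ and $\lambda$. The seller knows $x$, and chooses a rule from the menu and a price for each signal. A \emph{best response} is a choice that maximizes her profit. Any finite exchange of messages between the intermediary and the seller is a menu, since each plan of the seller induces a rule whose signal is the transcript.

A menu \emph{guarantees} $(\alpha,\beta)\in[0,1]^2$ on $X_\lambda$ if
\[
u\ge\alpha\Delta(x)\qquad\text{and}\qquad\pi\ge\pi^*(x)+\beta\Delta(x)
\]
for every $x\in X_\lambda$ and every best response. Let $\mathcal G(V,\lambda)$ be the set of pairs that some menu guarantees. Let $\alpha^{\rm menu}(V,\lambda)$ be the supremum of $\alpha$ over this set, and $\alpha^{\rm rule}(V,\lambda)$ the supremum when the menu must consist of one rule. The upper bounds below use only that \emph{some} best response in each market satisfies the inequalities, so no result depends on how ties are broken.

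Menus can be \emph{mixed}. The seller picks a rule from each of several menus, and a public lottery determines which one is used. A best response to the mixture is a best response to each component of positive probability, and payoffs are averaged.

I write $\ln^{(i)}$ for the $i$th iterate of the logarithm, with $\ln^{(0)}z=z$, and $\log^*z=\min\{i:\ln^{(i)}z\le1\}$.

\section{Main Results}

\subsection{Counting Price Levels}

Describe a market by its \emph{weights} $r(v)=vx(v)$, which say where its surplus lies. Then $w^*=\sum_vr(v)$, and price $p$ earns $\sum_{v\ge p}r(v)p/v$. Rescaling the population changes no best response, so any nonzero $r\ge0$ can be treated as a market. \emph{Bucket} $k$ is $V\cap[2^k,2^{k+1})$. Only nonempty buckets are considered, and $N$ is their number. Write $r_k$ for the weight of bucket $k$. For a set $G$ of buckets write $r(G)=\sum_{k\in G}r_k$, and likewise for other vectors indexed by buckets.

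\begin{lemma}\label{lem:buckets}
(a) A price in bucket $i$ collects at most $b_kr_k$ from bucket $k$, where $b_k=0$ for $k<i$ and $b_k=\min(1,2^{i+1-k})$ for $k\ge i$, so that $\sum_kb_k\le3$. The lowest value in bucket $k$, used as a price, collects at least $r_k/2$ from that bucket.

(b) For each integer $d\ge1$, $V$ has a subset of at least $N/(d+1)$ values whose consecutive ratios are at least $2^d$. Moreover $N/4\le\Lambda\le2N$.
\end{lemma}

\begin{proof}
Part (a) follows by bounding $p/v$. For (b), take one value from each bucket in a largest residue class modulo $d+1$. Unit weights on the set obtained for $d=1$ give $w^*\ge N/2$ and $\pi^*\le2$. Conversely, $r_k\le2\pi^*$ by (a), so $w^*\le2N\pi^*$ in every market.
\end{proof}

\subsection{Paying the Seller in Information}

For $0<\eps\le\frac12$ and real $n\ge1$, let $f_\eps(n)=4\eps^{-4}\ln(1+n/\eps)$.

\begin{lemma}\label{lem:menu}
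There is a menu $\mathcal M(n,\eps)$ with the following property. Suppose $w^*=1$, and let $G$ be any set of at most $n$ buckets, each of weight at most $1/f_\eps(n)$. Then every best response gives $u\ge r(G)-13\eps$.
\end{lemma}

The seller may name a few buckets to be revealed, and she reports how the remaining surplus is distributed. Most consumers then receive a label drawn from the bottom of her report. The label is occasionally true, and this is enough to make her follow it.

\begin{proof}
Put $L=n/\eps$, $\omega=\ln(1+L)$, $m=3\omega/\eps^3$ and $\sigma(t)=\ln(1+Lt)/\omega$. Put $\mu=1/f_\eps(n)$, and note that $(m+6)\mu\le\eps$.

\emph{Step 1: the menu.} The seller chooses numbers $a_k\in[0,1]$ with $\sum_ka_k\le m$, and a probability distribution $q$ on buckets. Let $\nu$ be the lowest $\eps$ of the mass of $q$, rescaled:
\[
\nu(\{k\le i\})=\min\big(1,\ q(\{k\le i\})/\eps\big).
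\]
In particular $\nu\le q/\eps$. For a consumer in bucket $k$, the rule $(a,q)$
\begin{itemize}
\item reveals his value with probability $a_k+\eps(1-a_k)\sigma(q_k)$;
\item sends the label $k$ with probability $\eps(1-a_k)$;
\item sends a label drawn from $\nu$ with probability $c_k=(1-a_k)(1-\eps-\eps\sigma(q_k))$.
\end{itemize}
The seller is not told how a label arose. Call consumers in the third case \emph{hidden}. The rule is continuous in $(a,q)$, so these rules form a menu.

\emph{Step 2: what optimality implies.} Let $\rho_k\in[r_k/2,r_k]$ be the most that one price collects from bucket $k$, and define
\[
\Phi(a,q)=\sum_k\Big[a_kr_k+\eps(1-a_k)\big(\sigma(q_k)r_k+\rho_k\big)\Big].
\]
Rule $(a,q)$ earns at least $\Phi(a,q)$, since the seller can treat every label as true. The function $\Phi$ is affine in $a$, and the coefficient of $a_k$ lies between $(1-\eps-\eps\sigma(q_k))r_k\ge0$ and $r_k$.

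Fix a best response, with rule $(a,q)$ and profit $\pi$. Let $D$ be the set of labels $k$ at which the price is above bucket $k$. A true label in $D$ earns nothing. The label of a hidden consumer is independent of his value, so hidden consumers yield no more than they would at the best single price. By Lemma~\ref{lem:buckets} this is at most $\sum_kb_kc_kr_k$ for some $b_k\in[0,1]$ with $\sum_kb_k\le3$. Set
\[
a'_k=a_k+(1-a_k)b_k,\qquad z_k=(1-a'_k)r_k.
\]
Then $\sum_ka'_k\le m+3$, and
\[
\pi\le\Phi(a,q)-\eps\sum_{k\in D}(1-a_k)\rho_k+\sum_kb_kc_kr_k\le\Phi(a',q)-\frac\eps2z(D).
\]
For any $q'$, the seller could have chosen $(\frac m{m+3}a',q')$, so $\pi\ge\Phi(a',q')-3/m$. Combining the two bounds and multiplying by $\omega/\eps$,
\begin{equation}\label{eq:key}
\sum_kz_k\ln\frac{1+Lq'_k}{1+Lq_k}+\frac\omega2z(D)\le\eps^2 .
\end{equation}
The left side increases in $q'$, so \eqref{eq:key} holds for every $q'\ge0$ of total mass at most one. Taking $q'=q$ gives $\omega z(D)\le2\eps^2$.

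\emph{Step 3: labels are followed.} Take
\[
q'_k=q_k\one_{k\notin D}+\tfrac12q(D)(q_k+1/L)\one_{k\in G}.
\]
Its mass is at most one because $|G|/L\le\eps$. The logarithm in \eqref{eq:key} is at least $\one_{k\in G}\ln(1+q(D)/2)-\omega\one_{k\in D}$. Hence $z(G)\ln(1+q(D)/2)\le2\eps^2$. Since $\ln(1+t/2)\ge2t/5$ on $[0,1]$ and $\nu\le q/\eps$, we get $z(G)\nu(D)\le5\eps$.

\emph{Step 4: labels are low.} Let $y$ be the largest label in the support of $\nu$, and let $E=\{k\in G:k<y\}$. Then $q(E)<\eps$. Take
\[
q'_k=\frac{q_k+2(q_k+1/L)\one_{k\in E}}{1+4\eps},
\]
which has mass at most one. The logarithm in \eqref{eq:key} is at least $\one_{k\in E}\ln3-\ln(1+4\eps)$. Hence $z(E)\le5\eps$.

\emph{Step 5: consumer surplus.} The hidden consumers of bucket $k$ have weight $c_kr_k\ge(1-2\eps)z_k$. With probability at least $1-\nu(D)$ they face a price below $2^{y+1}$. For $k\ge y$ they then keep at least the fraction $1-\min(1,2^{y+1-k})$ of their value. Sum over $k\in G\setminus E$ and use $z_k\le\mu$:
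\[
u\ge(1-2\eps)\big(1-\nu(D)\big)\big(z(G)-z(E)-3\mu\big)\ge z(G)-12\eps-3\mu .
\]
Finally $z(G)\ge r(G)-(m+3)\mu$ and $(m+6)\mu\le\eps$.
\end{proof}

\subsection{Each Logarithm Costs One Rent}

Fix any menu, and let $\Pi(r)$ be the seller's maximal profit in market $r$. Each choice of a rule and prices determines a vector $t\in[0,1]^V$, where $t(v)$ is the expected payment of a consumer with value $v$, divided by $v$. The resulting profit is $\sum_vt(v)r(v)$. So $\Pi$ is a maximum of linear functions, and is convex and homogeneous.

For $A\subseteq V$ let $e_A$ be the market with weight $1/|A|$ on each value in $A$. It is the average of the markets $e_{A'}$ over the subsets $A'\subseteq A$ of any given size. Hence
\begin{equation}\label{eq:subset}
\text{for each }1\le m\le|A|,\text{ some $A'\subseteq A$ of size $m$ has }\Pi(e_{A'})\ge\Pi(e_A).
\end{equation}
A guarantee to consumers improves this inequality by nearly the guaranteed share.

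\begin{lemma}\label{lem:rent}
Let $M\ge4$ and $m\ge1$ be integers. Let $A\subseteq V$ have consecutive ratios at least $M+1$ and size at least $\exp(M^8m)$. Suppose that in every market $r$ supported in $A$ with $\max_vr(v)\le w^*/m$, some best response gives $u\ge\gamma w^*$. Then some $H\subseteq A$ of size $m$ satisfies
\[
\Pi(e_H)\ge\Pi(e_A)+\gamma-7/M .
\]
\end{lemma}

\begin{proof}
Put $\eps=1/M$. By \eqref{eq:subset} we may assume $\gamma>7\eps$. Set
\[
B=M^2,\qquad\eta=\frac\eps m,\qquad\delta=\frac{\eps\eta}B,\qquad S=\frac2\delta+m=(2M^4+1)m,\qquad n=M^2S+m.
\]
Then $B^n\le\exp(M^8m)$, so by \eqref{eq:subset} we may replace $A$ by a subset of size exactly $B^n$. The spacing of $A$ gives
\begin{equation}\label{eq:spacing}
\sum_{v\in A,\ v>p}p/v\le\eps\qquad\text{for every }p\in A.
\end{equation}

\emph{Step 1: a stable range of scales.} Split $A$ into $B$ consecutive blocks of equal size, its \emph{children}, and split each block again in the same way. Let $\tau_d\in[0,1]$ be the largest value of $\Pi(e_W)$ over blocks $W$ at depth $d$. By convexity $\tau_d$ is nondecreasing. Hence some $d\in\{0,S,\dots,(M^2-1)S\}$ has $\tau_{d+S}\le\tau_d+\eps^2$. Write $\tau=\tau_d\ge\Pi(e_A)$. Blocks of depth at most $d+S$ have at least $B^m\ge1/\eta$ elements.

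\emph{Step 2: a sequence of markets.} A \emph{state} is a block $W$ together with a set $H\subseteq A$ of at most $m$ values, all above $W$. Its market is $\eta\one_H+e_W$, and $\Psi\le1+\eps$ is the seller's profit there. Start with $H=\emptyset$ and a block attaining $\tau_d$, so that $\Psi=\tau$. I show that whenever $|H|<m$, $\Psi\ge\tau$ and $W$ has depth less than $d+S$, one can replace $W$ by a child and either
\begin{itemize}
\item[(i)] leave $H$ unchanged and raise $\Psi$ by at least $\delta$, or
\item[(ii)] add one value to $H$ and raise $\Psi$ by at least $\eta(\tau+\gamma-6\eps)>0$.
\end{itemize}
The current market satisfies the hypothesis of the lemma. Take a best response with $u\ge\gamma$ and payment vector $t$, and write $\bar t(W')$ for the average of $t$ on a block $W'$. If a child has $\bar t(W')\ge\bar t(W)+\delta$, the same rule and prices give (i). Otherwise every child has
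\begin{equation}\label{eq:flat}
\bar t(W')\ge\bar t(W)-B\delta=\bar t(W)-\eps\eta,
\end{equation}
because the averages on the children have mean $\bar t(W)$.

Draw $v$ uniformly from $W$ and let $p$ be the price he faces. Optimal prices lie in the support $H\cup W$ of the market, so $p\le v$ implies $p\in W$. Total surplus is $\Psi+u\ge\tau+\gamma$, and $H$ contributes at most $\eps$ to it. Therefore $\Pr(p\in W)\ge\tau+\gamma-\eps$. Among the lowest $M$ children, choose $W'$ with $\Pr(p\in W')\le\eps$. These $M$ children make up a fraction $\eps$ of $W$, so some $v^*\in W$ above all of them has
\[
\Pr(p\in W\setminus W'\mid v=v^*)\ge\tau+\gamma-3\eps .
\]

Move to the state $(W',H\cup\{v^*\})$. There the seller can keep the rule and replace every price in $W\setminus W'$ by $v^*$. She collects at least $\eta(\tau+\gamma-3\eps)$ from the value $v^*$. The payment of a value in $H$ falls by at most $\max W$, which by \eqref{eq:spacing} costs at most $\eps\eta$ in total. A value in $W'$ loses only payments at prices below $W'$, which by \eqref{eq:spacing} costs at most $\eps/|W'|\le\eps\eta$. Together with \eqref{eq:flat}, this gives (ii).

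\emph{Step 3: conclusion.} Case (i) occurs at most $2/\delta$ times, so within $S$ steps we reach $|H|=m$. The market is then $\eps e_H+e_W$, and
\[
\tau+\eps(\tau+\gamma-6\eps)\le\Psi\le\eps\Pi(e_H)+\Pi(e_W)\le\eps\Pi(e_H)+\tau+\eps^2 .
\]
Hence $\Pi(e_H)\ge\tau+\gamma-7\eps$.
\end{proof}

\begin{lemma}\label{lem:iterate}
Let $M\ge4$ and $j\ge1$ be integers with $\ln^{(j-1)}\Lambda\ge M^{10}\lambda$. If a menu guarantees $(\alpha,\beta)$ on $X_\lambda$, then $j(\alpha-8/M)+\beta\le1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:buckets} with $d=M$, there is a set $A_0$ with consecutive ratios at least $M+1$ and size $m_0\ge\Lambda/(2M+2)$. Put $m_i=\lfloor M^{-8}\ln m_{i-1}\rfloor$. For $i\le j-1$ we have $\ln^{(i)}\Lambda\ge M^{10}\ge2M^8+2\ln(2M^8)$, so by induction
\[
m_i\ge\frac{\ln^{(i)}\Lambda}{2M^8}\ge2M\lambda .
\]
A market supported in $A_0$ with $\max_vr(v)\le w^*/m_i$ has $\pi^*\le2w^*/m_i\le w^*/(M\lambda)$. It therefore lies in $X_\lambda$, and its consumers get at least $\gamma w^*$, where $\gamma=\alpha-1/M$.

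The guarantee to the seller gives $\Pi(e_{A_0})\ge\beta$. Applying Lemma~\ref{lem:rent} $j-1$ times yields a set $H$ of size $m_{j-1}$ with $\Pi(e_H)\ge\beta+(j-1)(\alpha-8/M)$. Consumers get at least $\gamma$ in the market $e_H$, so $\Pi(e_H)+\gamma\le1$.
\end{proof}

\subsection{The Guaranteed Triangles}

\begin{theorem}\label{thm:triangle}
Fix an integer $j\ge1$. Take any sequence of pairs $(V,\lambda)$ with $1<\lambda\le\Lambda$ along which
\[
\Lambda\to\infty,\qquad\frac{\lambda}{\ln^{(j)}\Lambda}\to\infty,\qquad\text{and, if }j\ge2,\quad\frac{\lambda}{\ln^{(j-1)}\Lambda}\to0 .
\]
Then $\mathcal G(V,\lambda)$ converges in Hausdorff distance to the triangle
\[
\{(\alpha,\beta):\alpha\ge0,\ \beta\ge0,\ j\alpha+\beta\le1\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $j=1$, $\alpha+\beta\le1$ follows from $u+\pi\le w^*$. For $j\ge2$ and each fixed $M$, Lemma~\ref{lem:iterate} eventually applies and gives $j\alpha+\beta\le1+8j/M$.

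\emph{Attainment.} Fix $\eps<1/(13j)$, and put $n_0=N$ and $n_i=f_\eps(n_{i-1})$. Then $n_j=O(\ln^{(j)}\Lambda)$, so eventually $\lambda\ge2n_j$. Take a market in $X_\lambda$ with $w^*=1$. Every bucket has $r_k\le2/\lambda\le1/n_j$. Assign bucket $k$ to $G_i$ if $i\ge1$ is the least index with $r_k\le1/n_i$. The sets $G_1,\dots,G_j$ partition the buckets. Also $|G_i|\le n_{i-1}$: this is clear for $i=1$, and for $i\ge2$ each bucket of $G_i$ has weight above $1/n_{i-1}$.

Mix full disclosure, with probability $\beta$, and the menus $\mathcal M(n_{i-1},\eps)$ for $i=1,\dots,j$, with probability $(1-\beta)/j$ each. This mixture does not depend on the market. The seller can always ignore a signal, so $\pi\ge\pi^*+\beta\Delta$. By Lemma~\ref{lem:menu},
\[
u\ge\frac{1-\beta}j\sum_{i=1}^j\big(r(G_i)-13\eps\big)\ge\frac{1-\beta}j(1-13j\eps)\Delta .
\]
Since $\eps$ is arbitrary, the result follows.
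\end{proof}

\subsection{The Best Menu}

When $\lambda$ is fixed, a market may have most of its surplus in a few buckets. A crude rule is enough for such markets, because its guarantee does not depend on $V$.

\begin{lemma}\label{lem:few}
For all $n\ge1$ and $\eps\in(0,1)$ there is $c>0$ such that, for every $V$, some rule has the following property. If $w^*=1$ and some set of at most $n$ buckets has weight greater than $\pi^*+\eps$, then every best response gives $u\ge c$.
\end{lemma}

\begin{proof}
Choose an integer $d\ge1$ such that $\kappa=2^{1/d}$ satisfies $\kappa^{-2}\ge1-\eps/2$. Call $V\cap[\kappa^i,\kappa^{i+1})$ \emph{cell} $i$. Put $\theta=\eps/(2nd)$ and $\eta=\theta/(7d)$. For each nonempty cell, the rule publicly draws $\eta$ or $1$, independently and with equal probability. It sends the signal ``pool'' with the probability drawn for the consumer's cell, and otherwise reveals his value.

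Under the hypothesis, the cells of weight at least $\theta$ have total weight greater than $\pi^*+\eps/2$. If they lay within two adjacent cells, their lowest value would earn more than $\pi^*$. So there are cells $i$ and $i'\ge i+2$ of weight at least $\theta$.

At most $1/\eta$ cells have weight above $\eta$. With probability at least $2^{-1/\eta}$, cell $i$ draws $1$ and all the others among them draw $\eta$. In the pool, every cell except $i$ then has weight at most $\eta$. A price above cell $i$ earns at most $3d\eta<\theta/2$ by Lemma~\ref{lem:buckets}, while the lowest value in cell $i$ earns at least $\theta/2$. The price is therefore below $\kappa^{i+1}$. Counting only cell $i'$ gives $u\ge2^{-1/\eta}\eta\theta(1-1/\kappa)$.
\end{proof}

\begin{theorem}\label{thm:menu}
Fix $\lambda>1$. Along any sequence of value sets with $\Lambda\to\infty$,
\[
\alpha^{\rm menu}(V,\lambda)=\frac{1+o(1)}{\log^*\Lambda}.
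\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $M=(\log^*\Lambda)^2$ and $j=\log^*\Lambda-\log^*(M^{10}\lambda)$, so that $j=(1-o(1))\log^*\Lambda$. Then $\log^*(\ln^{(j-1)}\Lambda)>\log^*(M^{10}\lambda)$. Lemma~\ref{lem:iterate} therefore applies and gives $\alpha\le1/j+8/M$.

\emph{Attainment.} Fix a small $\eps>0$. Define $\eps_i=n_i^{-1/6}$ and $n_{i+1}=\exp(n_i^{1/4})$, with $n_0=n_0(\eps)$ so large that, for all $i\ge0$,
\[
f_{\eps_i}(n_{i+1})\le n_i,\qquad n_{i+1}^{1/5}\ge\exp\big(n_i^{1/5}\big),\qquad13\sum_{i'\ge0}\eps_{i'}\le\eps .
\]
The first requirement can be met because its left side is of order $n_i^{11/12}$. Let $J=\log^*N=\log^*\Lambda+O(1)$. By the second requirement, $n_J\ge N$. Mix the rule of Lemma~\ref{lem:few} for $(n_0,\eps)$, with probability $\eps$, and the menus $\mathcal M(n_{i+1},\eps_i)$ for $0\le i<J$, with probability $(1-\eps)/J$ each.

Take a market in $X_\lambda$ with $w^*=1$. If the buckets of weight above $1/n_0$ have total weight greater than $\pi^*+\eps$, then $u\ge\eps c$, which exceeds $1/J$ for large $\Lambda$. Otherwise the remaining buckets have total weight at least $\Delta-\eps$. Partition them into $G_i=\{k:1/n_{i+1}<r_k\le1/n_i\}$ for $i<J-1$, and $G_{J-1}=\{k:r_k\le1/n_{J-1}\}$. Then $|G_i|\le n_{i+1}$ for all $i$, and Lemma~\ref{lem:menu} gives $u\ge(1-\eps)(\Delta-2\eps)/J$. Since $\Delta\ge1-1/\lambda$ and $\eps$ is arbitrary, the claim follows.
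\end{proof}

\subsection{The Best Single Rule}

A single rule cannot ask where the surplus lies. It can instead give every bucket a random score and let the seller's own knowledge select a bucket that has both weight and a high score. Often that bucket is below the consumer's.

\begin{lemma}\label{lem:scores}
For each integer $h\ge2$ there is a rule with the following property. Suppose $w^*=1$, and let
\[
G_h=\{k:2^{-8h}<r_k\le2^{-4h}\},\qquad\widetilde G_h=\{k:2^{-16h}<r_k\le2^{-h}\}.
\]
If $r(G_h)\ge2^{-h}$, then every best response gives $u\ge r(G_h)^2/\big(36000\,r(\widetilde G_h)\big)$.
\end{lemma}

\begin{proof}
The signal is a vector of independent scores $Z_k$, one for each bucket. The consumer's own bucket gets $2^i$, with $i$ uniform on $\{2h+1,\dots,12h\}$. Any other bucket gets $2^i$ with probability $2^{-i}$ for each such $i$, and zero otherwise. As a function of the consumer's bucket $k$, the likelihood of a signal is proportional to $Z_k$. So the seller prices as if the bucket weights were $r_kZ_k$.

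Put $g=r(G_h)$ and $T=8r(\widetilde G_h)\in[2^{-h},8]$. Consider a consumer in bucket $k\in G_h$, and let $R_k=r(\{k'\in G_h:k'\le k-2\})$. The following three events are independent.

First, $r_kZ_k\le T$. This holds if $Z_k\le2^{3h}$, which has probability $1/10$.

Second, $r_{k'}Z_{k'}\le T$ for all $k'\ge k-1$ other than $k$. A bucket in $\widetilde G_h$ violates this with probability at most $2r_{k'}/T$. A lighter bucket never does. There are at most $2^h$ heavier buckets, and each has a nonzero score with probability at most $2^{-2h}$. The event thus has probability at least $1-\frac14-2^{-h}\ge\frac12$.

Third, $r_{k'}Z_{k'}>7T$ for some $k'\in G_h$ with $k'\le k-2$. For each such $k'$, the least power of two above $7T/r_{k'}$ is a possible score, and it has probability at least $r_{k'}/(14T)$. The event thus has probability at least $1-e^{-R_k/(14T)}\ge R_k/(28T)$.

When all three occur, Lemma~\ref{lem:buckets} shows that prices in bucket $k-1$ or above earn at most $3T$, while some lower price earns more than $3.5T$. The consumer then pays at most half his value. Hence $u\ge\sum_{k\in G_h}r_kR_k/(1120T)$. Finally,
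\[
\sum_{k\in G_h}r_kR_k\ge\tfrac12\big(g^2-3\cdot2^{-4h}g\big)\ge g^2/4.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rule}
There is an absolute constant $C$, and for each $\lambda>1$ a constant $c_\lambda>0$, such that whenever $\Lambda$ is large enough in terms of $\lambda$,
\[
\frac{c_\lambda}{\ln\ln\Lambda}\le\alpha^{\rm rule}(V,\lambda)\le\frac C{\ln\ln\Lambda}.
\]
For large $\Lambda$, the upper bound holds for all $1<\lambda\le(\ln\Lambda)^{1/5}$.
\end{theorem}

\begin{proof}
\emph{Attainment.} Put $\eps=(1-1/\lambda)/6$, and take a power of two $h_0\ge2$ with $2^{1-h_0}\le\eps$. Let $h$ run over $h_0,2h_0,4h_0,\dots$, up to the first term with $2^{8h}\ge N/\eps$. There are $O(\ln\ln\Lambda)$ terms. With probability $\frac12$ use the rule of Lemma~\ref{lem:few} for $(2^{4h_0},\eps)$. Otherwise use the rule of Lemma~\ref{lem:scores} for a uniformly drawn $h$.

Take a market in $X_\lambda$ with $w^*=1$. If the buckets of weight above $2^{-4h_0}$ have total weight greater than $\pi^*+\eps$, then $u\ge c/2$. Otherwise discard these buckets, the buckets lighter than those of the last $G_h$, and the sets $G_h$ with $r(G_h)<2^{-h}$. The remaining sets $G_h$ have total weight at least $\Delta-3\eps\ge3\eps$. A bucket lies in at most four of the sets $\widetilde G_h$. By the Cauchy--Schwarz inequality, the sum of $r(G_h)^2/r(\widetilde G_h)$ over the remaining $h$ is at least $9\eps^2/4$. Lemma~\ref{lem:scores} now gives the lower bound.

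For the upper bound, fix a rule that guarantees consumers the share $\alpha$. Put $h=\lfloor(\ln\Lambda)^{1/4}\rfloor$, $B=2h$ and $\theta=4^{-h}$. For large $\Lambda$, Lemma~\ref{lem:buckets} provides $B^{81h^3}$ values with consecutive ratios at least $4$. Split them repeatedly into $B$ consecutive children of equal size.

\emph{Step 1: a block whose children look alike.} For a block $I$, a signal $s$ and a threshold $\tau>0$, let $d_I(s,\tau)$ be the fraction of $v\in I$ with $\ell_s(v)>\tau$. Then $\sum_s\int_0^\infty d_I\,d\tau=1$. Call $(s,\tau)$ \emph{sparse} if $d_I<\theta$. Call it \emph{even} if it is not sparse and $|d_{I'}-d_I|\le d_I/2$ for every child $I'$, and \emph{uneven} in the remaining case. I claim that some block $I$ of depth at most $80h^3$ satisfies
\begin{equation}\label{eq:uneven}
\sum_s\int_0^\infty\one_{\rm uneven}\,d_I\,d\tau\le1/h .
\end{equation}
Let $\phi(d)=(d+\theta)\ln(1+d/\theta)-d$ and $\mathcal E(I)=\sum_s\int\phi(d_I)\,d\tau$. Since $0\le\phi(d)\le d\ln(1+1/\theta)$ on $[0,1]$, we have $0\le\mathcal E\le2h$. Also $\phi''(d)=1/(d+\theta)$. So if $d_I\ge\theta$, then outside $[d_I/2,3d_I/2]$ the function $\phi$ exceeds its tangent at $d_I$ by at least $d_I/20$. Since $d_I$ is the average of the $d_{I'}$, a block that violates \eqref{eq:uneven} has a child with $\mathcal E(I')>\mathcal E(I)+1/(20Bh)$. This cannot happen $80h^3$ times in succession, which proves the claim.

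Fix such a block $I$. Number its children $I_0,\dots,I_{2h-1}$ from the highest values to the lowest. Each has at least $2^h$ elements.

\emph{Step 2: random markets.} Draw an offset $o$ uniformly from $\{0,\dots,h-1\}$. For $0\le i<h$, put each value of $I_{o+i}$ into \emph{class} $i$ independently with probability $2^i/|I_{o+i}|$. Any given $v\in I$ is then in class $i$ with probability at most $2^{i+1}/|I|$. For $g\le h$, let $r$ be the market that gives weight $2^{-i}$ to each member of class $i$, for $i<g$. Then $\E\,r(v)\le2g/|I|$. Let $u_g$ be consumer surplus in this market, or zero if it is empty.

We always have $\pi^*\le3/2$, and $w^*$ has mean $g$ and variance at most $2$. Let $g\ge g_0=\lceil6\lambda\rceil$. With probability at least $\frac12$ we have $w^*\ge g/2$, and then the market is in $X_\lambda$ and $\Delta\ge g/4$. Hence
\begin{equation}\label{eq:lower}
\E\,u_g\ge\alpha g/8 .
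\end{equation}

\emph{Step 3: possible prices.} Call a member $p$ \emph{viable} at $s$ if $\ell_s(p)>0$ and $r(v)\ell_s(v)\le2r(p)\ell_s(p)$ for all members $v>p$. Price $p$ earns at most $r(p)\ell_s(p)+\frac12\max_{v>p}r(v)\ell_s(v)$ at $s$, and price $v$ earns at least $r(v)\ell_s(v)$. So at each signal of positive probability, the optimal price $p_s$ is a viable member. Members $v>p_s$ have $r(v)\ge r(p_s)$, and hence $\ell_s(v)\le2\min(\ell_s(v),\ell_s(p_s))$. Summing over these signals,
\begin{equation}\label{eq:layers}
u_g\le2\sum_s\int_0^{\ell_s(p_s)}\sum_{v>p_s}r(v)\one_{\ell_s(v)>\tau}\,d\tau .
\end{equation}
By \eqref{eq:uneven}, uneven pairs contribute at most $4g/h$ to the expectation of the right side. For a sparse pair, the term of $v$ appears only if another member also has $\ell_s>\tau$. Given $o$ and the membership of $v$, this has probability at most $2^hB\theta\le1/h$. So sparse pairs also contribute at most $4g/h$.

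\emph{Step 4: even pairs.} Bound their contribution by summing over all viable members $p$ in place of $p_s$. Fix $s$ and $p$ with $\ell_s(p)>0$, and condition on $o$ and on $p$ being in class $i<g$. Put
\[
m=\int_0^{\ell_s(p)}\one_{\rm even}\,d_I\,d\tau,\qquad y=2^{-i}\ell_s(p),\qquad\xi_i=\frac my=\frac{2^im}{\ell_s(p)}.
\]
Note that $m$ depends only on $s$ and $p$. Viability requires that no class $i'<i$ contain a value with $\ell_s>2^{i'+1}y$. As $d_{I_{o+i'}}$ is nonincreasing in $\tau$, the expected number of such values is
\[
\sum_{i'<i}2^{i'}d_{I_{o+i'}}(s,2^{i'+1}y)\ge\frac1{4y}\sum_{i'<i}\int_{2^{i'+1}y}^{2^{i'+2}y}\one_{\rm even}\,d_I\,d\tau\ge\frac{m-2y}{4y}.
\]
So $p$ is viable with probability at most $e^{1/2-\xi_i/4}$.

Viability says only that certain values are not members. Conditioning on it therefore does not raise the expectation of the even part of the integral in \eqref{eq:layers}. That expectation is at most $\frac32(i+1)m$, because the members above $p$ lie in classes $0,\dots,i$. Multiply these two bounds by the probability that $p$ is in class $i$ and by the factor $2$ in \eqref{eq:layers}, and sum over $s$ and $p$. Prices in class $i$ contribute at most $6e^{1/2}(i+1)\mu_i$, where
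\[
\mu_i=\frac1{|I|}\sum_{p\in I}\ \sum_{s:\,\ell_s(p)>0}\ell_s(p)\,\xi_ie^{-\xi_i/4}
\]
does not depend on $g$. Since $\xi_{i+1}=2\xi_i$ and $\xi e^{-\xi/4}\le2\int_{\xi/2}^\xi e^{-t/4}dt$, we have $\sum_i\mu_i\le8$.

\emph{Step 5: summing over markets.} Steps 3 and 4 and \eqref{eq:lower} give
\[
\frac{\alpha g}8\le\frac{8g}h+10\sum_{i<g}(i+1)\mu_i\qquad\text{for }g_0\le g\le h.
\]
Divide by $g^2$ and sum over $g$, using $\sum_{g>i}g^{-2}\le2/(i+1)$. This yields $\frac\alpha8\ln(h/g_0)\le8+160$. For $\lambda\le(\ln\Lambda)^{1/5}$ we have $\ln(h/g_0)\ge(\frac1{20}-o(1))\ln\ln\Lambda$, which completes the proof.
\end{proof}

Consulting the seller can thus be worth an unbounded factor. At $\lambda=(\ln\Lambda)^{1/5}$, the best menu guarantees consumers a share that tends to $\frac12$, by Theorem~\ref{thm:triangle} with $j=2$. The share guaranteed by the best single rule tends to zero.

\section{A Continuum of Values}

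Now let values lie in an interval. A market is any distribution on it, a rule is any Markov kernel from values to signals, and a menu is any set of rules against which a best response exists in every market.

\begin{proposition}\label{prop:continuum}
(a) Theorems~\ref{thm:triangle}--\ref{thm:rule} hold for $V=[\underline v,\bar v]$ with $\underline v>0$, where $\Lambda=1+\ln(\bar v/\underline v)$.

(b) Let $V=(0,\bar v]$. For every menu and every $\eps\in(0,1)$ there is a finitely supported market in which $\Delta\ge(1-\eps)w^*$ and every best response gives $u\le\eps w^*$.
\end{proposition}

\begin{proof}
(a) By Section~4 of \citet{Tekdir}, $w^*\le\pi^*+\pi^*\ln(\bar v/\pi^*)$, with equality for truncated equal-revenue markets. The ratio $w^*/\pi^*$ is thus largest at $\pi^*=\underline v$, which gives $\Lambda$. There are finitely many buckets and cells, and each has a lowest value. Lemma~\ref{lem:buckets} and all the constructions therefore apply as written, with $r$ the measure $v\,dx(v)$. Best responses to them exist because revenue is upper semicontinuous in the price and, in Lemma~\ref{lem:menu}, maximal profit is continuous in $(a,q)$.

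The upper bounds use only markets supported in one finite set, and in such markets optimal prices lie in the support almost surely. The proofs of Lemmas~\ref{lem:rent} and~\ref{lem:iterate} need no change. In the proof of Theorem~\ref{thm:rule}, let $\ell_s(v)$ be the density of the signal with respect to the sum of the signal distributions of these finitely many values, and replace sums over $s$ by integrals.

(b) Otherwise every finitely supported market in $X_{1/\eps}$ has a best response with $u\ge\eps\Delta$. This is all that the proof of Lemma~\ref{lem:iterate} uses when $(\alpha,\beta)=(\eps,0)$. Applying it on $[\underline v,\bar v]$ with $\underline v$ small enough gives $j(\eps-8/M)\le1$ for all $j$ and $M$, a contradiction.
\end{proof}

\section{Concluding Remarks}

BBM's consumer optimum is built from the demand curve, but the intermediary does not always need to know that curve. If efficient surplus is known to exceed uniform-price profit by a factor much larger than $\ln\Lambda$, one menu gives consumers nearly all of the optimum. When less dispersed markets must also be served, their sellers imitate those in more dispersed ones, and the guarantee falls through $\frac12,\frac13,\dots$, one step for each logarithm. With no positive lower bound on values it falls to zero.

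The theorems are asymptotic, and the constants in their proofs are far too large to give useful numbers for a small set of values. The exact guarantees for a given small set, and the leading constant for a single rule, are not determined here. The upper bounds concern an intermediary whose only instrument is information about the individual consumer. They do not cover one who can also regulate prices or make transfers.

\end{document}
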